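# Telling When a Network Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian graphical model that is piecewise constant in time, a boundary between two blocks may change the graph (a *rewiring*) or only its coefficients (a *reweighting*). We determine how long the blocks must be for the rewirings to be found. Suppose there are $p$ nodes, the degrees and spectra are bounded, nonzero coefficients have size at least $\theta$, and each rewiring changes at least $s\le p/2$ edges. For $n$ observations in blocks of length at least $\Delta$, with $3\le n/\Delta\le p$, the threshold is
$$\Delta\asymp\frac{\log p}{\theta}+\frac1{\theta^2}\log\Big(\frac ps\log\frac n\Delta\Big),$$
and it is attained in polynomial time. The first term remains when every node changes its neighborhood, although the presence of so large a jump can be detected with a number of observations that does not depend on $p$. The lower bound comes from two families of networks that have the same pairwise statistics and different graphs.

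## 1 Introduction

A time-varying network is often fitted in order to learn when its wiring changed. Two genes may stop interacting, or they may go on interacting with a different strength. Both events change the distribution of the data, but only the first changes the network.

We use the varying-coefficient, varying-structure model of Kolar and Xing (2010). There are boundaries $1=T_0<T_1<\dots<T_B=n+1$ and independent observations
$$x_i\sim N_p(0,\Sigma^j),\qquad T_{j-1}\le i<T_j. \tag{1}$$
The edge set $E^j$ of block $j$ is the off-diagonal support of $\Omega^j=(\Sigma^j)^{-1}$. We call $T_j$ a *rewiring* if $E^j\ne E^{j+1}$, and a *reweighting* otherwise.

Kolar and Xing recover the boundaries and all neighborhoods with a fused Lasso. They take $p$ fixed, assume that the number of blocks is estimated correctly, and require coefficients of size at least a multiple of $\sqrt{\log n/n}$. Their minimum jump size is a minimum over the nodes, so every boundary in their model affects the whole network. Comparing their estimated graphs identifies the rewirings. We ask how far the requirements can be lowered if the rewirings are all that is wanted.

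One might expect network-wide changes to be found at a cost that is free of the dimension. This is true for changes of distribution, and we show that it is false for changes of graph. With a bounded number of blocks and $s\asymp p$, three different block lengths appear.

| Task | Block length needed |
|---|---|
| Detect a rewiring when reweightings are excluded | $\theta^{-2}$ |
| Detect a rewiring when reweightings are allowed | $\theta^{-2}+\theta^{-1}\log p$ |
| Estimate the graphs | $\theta^{-2}\log p$ |

The middle row is the subject of this paper. For constant $\theta$ it matches the last row. For small $\theta$ it is smaller by a factor of order $\min(1/\theta,\log p)$.

Later work on model (1) includes Gibberd and Roy (2017), Wang, Yu and Rinaldo (2021), Bai and Safikhani (2023), Li, Wang and Rinaldo (2023) and Luo et al. (2026). These papers locate changes of the parameter, so they count a reweighting as a change. The first row of the table is attained by Frobenius-norm tests like that of Li and Chen (2012). The last row is the usual cost of graph selection (Wang, Wainwright and Ramchandran, 2010).

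The closest work on structural change is by Gangrade, Nazer and Saligrama (2017, 2020). They show that detecting a few changed edges can be as hard as learning the graph, and that large changes are much easier in some Ising families. In their main formulation the two distributions are equal under the null. Neykov, Lu and Liu (2019) obtain lower bounds of order $\theta^{-2}\log p$ for graph properties, using alternatives that differ in few edges. To our knowledge, a dimension-dependent barrier for network-wide changes has not been established before.

The two scales in the middle row also occur in the rate of Ren, Sun, Zhang and Zhou (2015) for estimating one specified entry of a sparse precision matrix. Our procedure uses the corresponding bias correction, in the form given by Janková and van de Geer (2015). The lower bound of Ren et al. hides a few edges. We must hide order $p$ edges, and their presence is then easy to detect. We therefore compare two mixtures that are both far from independence. This differs from the comparison of a permutation mixture with a product law, studied by Han and Niles-Weed (2024).

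The second term of our threshold has a form familiar from sparse mean changes (Pilliat, Carpentier and Verzelen, 2023). Its lower bound adapts the cycle computation for correlated databases of K and Nazer (2022) and Elimelech and Huleihel (2023).

Section 2 describes the procedure and §3 states the results. The hard example is given in §4. Proofs are in §6, and the standard facts they use are listed in the Appendix.

**Notation.** The coefficient of node $b$ in the regression of node $a$ on the other nodes is $\beta^a_b=-\omega_{ab}/\omega_{aa}$. For matrices, $\langle A,M\rangle=\operatorname{tr}(A^\top M)$, $A\circ M$ is the entrywise product, and $\|A\|_F$, $\|A\|_{\rm op}$, $\|A\|_{\max}$ are the Frobenius, operator and largest-entry norms. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Sample covariances are not centered. The constants $c,C$, and those hidden by $\lesssim$, may change from line to line and depend only on the bounds $d$ and $\phi$ of §3.1.

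## 2 Finding rewirings without estimating the graphs

### 2.1 Comparing two samples

Suppose we have $3m$ observations from each of $N_p(0,\Sigma)$ and $N_p(0,\Sigma')$, with graphs $E$ and $E'$. Split each sample into three parts of size $m$. Primes refer to the second sample.

The first part gives a pilot estimate, by the CLIME method of Cai, Liu and Luo (2011). With $\hat\Sigma_0$ its sample covariance, solve for each node $a$
$$\min\|u\|_1\quad\text{subject to}\quad\|\hat\Sigma_0u-e_a\|_\infty\le\kappa\lambda,$$
taking $u=0$ if the program is infeasible. Collect the solutions as columns and average this matrix with its transpose. Set entries of absolute value at most $2\kappa^2\lambda$ to zero, and call the result $\hat\Omega$. At our sample sizes it may miss every edge of strength near $\theta$.

The other two parts have sample covariances $\hat\Sigma_1,\hat\Sigma_2$. They give two bias-corrected estimates,
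$$Z=2\hat\Omega-\hat\Omega\hat\Sigma_1\hat\Omega,\qquad \tilde Z=2\hat\Omega-\hat\Omega\hat\Sigma_2\hat\Omega .$$
Define an odd function $f$ and an even function $g$ as follows:

- for $|z|\le\theta/3$, $f(z)=0$ and $g(z)=1$;
- for $|z|\ge2\theta/3$, $f(z)=1/z$ and $g(z)=0$;
- in between, both are interpolated linearly.

Put
$$W=\sum_{a\ne b}f(Z_{ab})\,g(Z'_{ab})\,\tilde Z_{ab}, \tag{2}$$
and define $W'$ by exchanging the two samples. An edge of $E\setminus E'$ contributes a term close to one. Far more pairs may pass the threshold by chance, but their contributions have random signs and nearly cancel.

The test has a parameter $\varepsilon$. If $p\ge\varepsilon^{-12}$, it rejects when $\max(W,W')>s/4$. If $p<\varepsilon^{-12}$, it rejects when $\hat\Omega$ and $\hat\Omega'$ have different off-diagonal supports.

### 2.2 Scanning the sequence

Let $m=\lfloor\Delta/36\rfloor$. Cut the sequence into consecutive cells of length $3m$, discarding any remainder. Flag cell $k$ if the test rejects both for the cells $(k-1,k+1)$ and for the cells $(k-2,k+2)$. Using two pairs protects against a cell that straddles a reweighting.

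Put successive flagged cells in one group if their indices differ by at most four. Report the first time point of each group. The whole procedure takes polynomial time.

### 2.3 Tuning parameters

We take
$$\kappa=\phi\sqrt{d+1},\qquad\lambda=C_1\sqrt{\frac{\log p}m},\qquad t=\log\frac n\Delta+10,\qquad\varepsilon=\frac{c_0s}{pt}.$$
Here $C_1$ is a large constant and $c_0\le1$ is a small one.

## 3 Theoretical results

### 3.1 Assumptions

Fix $d\ge2$ and $\phi\ge2$. Let $\mathcal P$ be the class of models (1) that satisfy the following.

**A1.** Each $\Sigma^j$ has unit diagonal and eigenvalues in $[1/\phi,\phi]$.

**A2.** Each graph $E^j$ has maximum degree at most $d$.

**A3.** Every nonzero regression coefficient has absolute value at least $\theta$.

**A4.** Every block has length at least $\Delta$, and $|E^j\triangle E^{j+1}|\ge s$ at every rewiring.

The number of blocks is unknown, and reweightings may be arbitrarily small. Throughout, $s$ is an integer with $1\le s\le p/2$, $n\ge3\Delta$, $\theta\le\theta_0$ and $p\ge p_0$, for suitable constants $\theta_0$ and $p_0$.

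An estimator *succeeds* if it reports the correct number of rewirings and places each within $\Delta/4$ of its true position. Define
$$\Delta^*=\frac{\log p}\theta+\frac1{\theta^2}\log\Big(\frac ps\log\frac n\Delta\Big).$$

### 3.2 Recovery of the rewirings

**Proposition 1.** *Let $\Sigma,\Sigma'$ satisfy A1–A3. Let $t\ge2$ and $\varepsilon=c_0s/(pt)$, and suppose that*
$$m\ge C\big(\theta^{-1}\log p+\theta^{-2}\log(1/\varepsilon)\big).$$
*With probability at least $1-2p^{-3}-10e^{-t}$, the test of §2.1 accepts if $E=E'$ and rejects if $|E\triangle E'|\ge s$.*

**Theorem 2.** *If $n/\Delta\le p$ and $\Delta\ge C\Delta^*$, the procedure of §2.2 succeeds with probability at least $9/10$ under every model in $\mathcal P$.*

No irrepresentable condition is needed. When the true blocks are long, the theorem can be applied with a smaller admissible $\Delta$, which improves the accuracy.

### 3.3 Lower bounds

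The next theorem is the main result. It applies even when the boundary is known.

**Theorem 3.** *There are two priors $\Pi_0,\Pi_1$ on pairs $(\Sigma,\Sigma')$ satisfying A1–A3 with the following properties.*

1. *Under $\Pi_0$, the two graphs are equal.*
2. *Under $\Pi_1$, they differ in $2\lfloor p/3\rfloor$ edges, and every node changes its neighborhood.*
3. *Under both, the regression vector of every node moves by at least $\sqrt\theta/2$ in Euclidean norm.*
4. *Let $P_i$ be the law, under $\Pi_i$, of $m$ observations with covariance $\Sigma$ followed by $m$ with covariance $\Sigma'$. Then*
$$\mathrm{TV}(P_0,P_1)\le C\,p^{-1/4}e^{Cm\theta}.$$

*If $3$ does not divide $p$, one or two isolated nodes are excepted from 2 and 3.*

Thus, for $m\le c\theta^{-1}\log p$, no test does appreciably better than guessing. The proof rests on the following lemma. It says that shuffling a large collection of independent triples hides everything except their pairwise laws.

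**Lemma 4.** *Let $\gamma$ be a probability measure on a space $\mathcal X$. Let $\mu_0,\mu_1$ be probability measures on $\mathcal X^3$ with the same two-dimensional marginals. Suppose their densities $f_0,f_1$ with respect to $\gamma^3$ satisfy*
$$\int f_i^2\,d\gamma^3\le V,\qquad\int f_i^{-14}\,d\gamma^3\le V.$$
*Draw $K$ independent triples from $\mu_i$, list the $3K$ points in uniformly random order, and let $P_i$ be the law of the list. Then $\mathrm{TV}(P_0,P_1)\le CVK^{-1/4}$, with $C$ absolute.*

Combining Theorem 3 with a hidden-matching construction gives the converse to Theorem 2.

**Theorem 5.** *If $\Delta\le c\Delta^*$, every estimator fails with probability greater than $1/10$ under some model in $\mathcal P$.*

Consider the regime of Kolar and Xing, where $\Delta\asymp n$, and take $s\asymp p$. Theorems 2 and 5 show that the rewirings can be found precisely when
$$\theta\gtrsim\frac{\log p}n+\frac1{\sqrt n},$$
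whereas estimating the graphs requires $\theta\gtrsim\sqrt{\log p/n}$. If instead $s\le p^{1-a}$ for a fixed $a>0$, and $n/\Delta\le p$, then $\Delta^*\asymp\theta^{-2}\log p$ and nothing is gained over estimating the graphs.

## 4 An example with chain networks

Let $\rho=\sqrt\theta$ and
$$S=\begin{pmatrix}1&\rho&\rho^2\\\rho&1&\rho\\\rho^2&\rho&1\end{pmatrix},\qquad S'=\begin{pmatrix}1&\rho&\rho\\\rho&1&\rho^2\\\rho&\rho^2&1\end{pmatrix}.$$
The graph of $S$ is the chain $1-2-3$, and that of $S'$ is the chain $2-1-3$. Passing from $S$ to $S'$ relabels a chain, as in the simulations of Kolar and Xing.

Now negate all the correlations, which gives $2I-S$ and $2I-S'$. For three variables of unit variance,
$$\beta^a_b=\frac{\sigma_{ab}-\sigma_{ac}\sigma_{bc}}{1-\sigma_{bc}^2},$$
so the coefficients are as follows.

| | $\beta^1_2=\beta^3_2$ | $\beta^2_1=\beta^2_3$ | $\beta^1_3=\beta^3_1$ |
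|---|---|---|---|
| $S$ | $\rho$ | $\dfrac{\rho}{1+\rho^2}$ | $0$ |
| $2I-S$ | $-\dfrac{\rho(1+\rho^2)}{1-\rho^2}$ | $-\dfrac{\rho}{1-\rho^2}$ | $-\dfrac{2\rho^2}{1-\rho^2}$ |

For the primed matrices, exchange the labels 1 and 2. Both $2I-S$ and $2I-S'$ have the triangle as their graph. Hence $S\to S'$ is a rewiring, while $2I-S\to2I-S'$ is a reweighting.

To define $\Pi_1$, take $K=\lfloor p/3\rfloor$ diagonal copies of $(S,S')$. Permute the $3K$ nodes uniformly at random, and multiply each by an independent random sign. The permutation and signs are the same before and after the boundary. Any remaining nodes are isolated. Define $\Pi_0$ in the same way from $(2I-S,\,2I-S')$.

The random signs make every pair of nodes look the same under the two priors. What differs is the sign of the product of the three correlations in a triple. The correlations have size at most $\sqrt\theta$, so the triples stay hidden for about $\theta^{-1}\log p$ observations.

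All these matrices satisfy $\max_a\sum_{b\ne a}|\sigma_{ab}|\le2\rho$. For small $\theta$ they therefore also satisfy the irrepresentable condition of Kolar and Xing.

The example has a consequence for i.i.d. data, obtained by discarding the second sample. With at most $c\theta^{-1}\log p$ observations, a forest with $2K$ edges cannot be distinguished from a union of $K$ triangles with $3K$ edges.

## 5 Conclusion

We have found, up to constants, the block length at which changes of graph can be separated from changes of coefficients. For network-wide changes it is a separate threshold, lying between those for detection and for graph estimation.

Three questions are left open. We have not determined the dependence on the degree $d$. We have not treated sequences with $n/\Delta>p$. Finally, the accuracy $\Delta/4$ is enough to assign each rewiring to its boundary, but we do not claim that it is the best localization rate.

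## 6 Proofs

### 6.1 Proof of Proposition 1

**The pilots.** Each column of $\Omega$ has $\ell_1$ norm at most $\kappa$. By (F1), $\|\hat\Sigma_0-\Sigma\|_{\max}\le\lambda$ with probability at least $1-p^{-3}$.

On this event $\Omega e_a$ is feasible, so the solution $u$ has $\|u\|_1\le\kappa$. It follows that $\|\Sigma u-e_a\|_\infty\le2\kappa\lambda$, and hence $\|u-\Omega e_a\|_\infty\le2\kappa^2\lambda$. After symmetrizing and thresholding,
$$\operatorname{supp}\hat\Omega\subseteq\operatorname{supp}\Omega,\qquad\|\hat\Omega-\Omega\|_{\max}\le4\kappa^2\lambda. \tag{3}$$
We condition on both pilots and assume that (3) holds for both.

A1 gives $\omega_{aa}\ge1$, so $|\omega_{ab}|\ge\theta$ on edges. If $p<\varepsilon^{-12}$, the assumption on $m$ gives $4\kappa^2\lambda<\theta$. Both supports are then exact, and the proposition follows. From now on $p\ge\varepsilon^{-12}$.

Let $R=\hat\Omega-\Omega$ and $H=R\Sigma R$. The symmetric matrix $R$ has at most $d+1$ nonzero entries per row. Since $m\ge C\theta^{-1}\log p$, (3) gives $\|R\|_{\rm op}\le\sqrt\theta/(4\phi)$. Therefore
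$$\mu:=\mathbb EZ=\mathbb E\tilde Z=\Omega-H,\qquad\|H\|_{\rm op}\le\theta/12,\qquad\|H\|_F\le\theta\sqrt p. \tag{4}$$
For $a\ne b$, we thus have $|\mu_{ab}|\ge5\theta/6$ on edges and $|\mu_{ab}|\le\theta/12$ on non-edges.

**The noise.** Write
$$\eta=Z-\mu=\Gamma-U^\top U/m,\qquad\Gamma=\hat\Omega\Sigma\hat\Omega,$$
where $U$ has $m$ independent $N_p(0,\Gamma)$ rows and $\|\Gamma\|_{\rm op}\le4\phi^3$. Define
$$\zeta_{ab}=\theta^{-1}\big(|\eta_{ab}|-\theta/12\big)_+\quad(a\ne b),\qquad\zeta_{aa}=0.$$
Define $\eta',U',\zeta'$ in the same way for the second sample.

Our assumptions give $m\theta^2\ge1$, $t\le1/\varepsilon$ and $\sqrt p\le\varepsilon^6p$. They also give $e^{-cm\theta^2}\le\varepsilon^{12}$ for the constant $c$ arising in each use of (F1) below. By Cauchy–Schwarz,
$$\mathbb E\zeta_{ab}^2\le\theta^{-2}(\mathbb E\eta_{ab}^4)^{1/2}\,\mathbb P(|\eta_{ab}|>\theta/12)^{1/2}\lesssim\varepsilon^6. \tag{5}$$

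Let $\Psi$ be a Lipschitz function of $\eta$, with symmetric gradient $M$. Its gradient with respect to $U$ is $-2UM/m$. So (F2) gives, for $q\ge2$,
$$\|\Psi-\mathbb E\Psi\|_{L^q}\lesssim\frac{\sqrt q}m\,\big\|\,\|UM\|_F\big\|_{L^q}. \tag{6}$$
For a function of $(\eta,\eta')$, the two corresponding terms are added. By (F3), and because $t\le p$ and $m\theta^2\ge1$,
$$\big\|\,\|U\|_{\rm op}\big\|_{L^{2t}}\lesssim m\theta\sqrt p,\qquad\big\|\,\|U\|_F\big\|_{L^t}\lesssim\sqrt{mp}. \tag{7}$$

For a fixed symmetric matrix $w$, the function $\|w\circ\zeta\|_F$ is $(\|w\|_{\max}/\theta)$-Lipschitz in $\eta$. Combining (5)–(7) gives
$$\big\|\,\|w\circ\zeta\|_F\big\|_{L^{2t}}\lesssim\varepsilon^3\|w\|_F+\|w\|_{\max}\sqrt{tp}. \tag{8}$$

We will use the bounds $|zf(z)|\le1$, $|f|\le3/(2\theta)$ and $0\le g\le1$. The Lipschitz constants of $f$ and $g$ are at most $9/(2\theta^2)$ and $3/\theta$.

Let $A_{ab}=f(Z_{ab})g(Z'_{ab})$ for $a\ne b$, and $A_{aa}=0$. Let $F$ be the set of ordered pairs $a\ne b$ that are edges of $E$ or have $|H_{ab}|>\varepsilon\theta$. Each row of $H$ has Euclidean norm at most $\theta$, so $F$ has at most $d+\varepsilon^{-2}$ pairs per row. Decompose
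$$W=\underbrace{\langle A,\tilde Z-\mu\rangle}_{W_1}+\underbrace{\sum_{(a,b)\in F}A_{ab}\mu_{ab}}_{W_2}-\underbrace{\sum_{(a,b)\notin F}A_{ab}H_{ab}}_{W_3}.$$

**The term $W_1$.** On a non-edge, $A_{ab}\ne0$ forces $\zeta_{ab}\ge1/6$. Hence $\|A\|_F\lesssim\theta^{-1}(\sqrt p+\|\zeta\|_F)$. Apply (8) with all entries of $w$ equal to one, and then Markov's inequality. With probability at least $1-e^{-t}$,
$$\|A\|_F\lesssim\theta^{-1}\big(\varepsilon^3p+\sqrt{tp}\big)\lesssim\varepsilon p/\theta.$$
The matrix $A$ is independent of $\tilde Z$. By (F4), with probability at least $1-3e^{-t}$ in total,
$$|W_1|\lesssim\frac t{\sqrt m}\|A\|_F\lesssim\varepsilon tp.$$

**The term $W_2$.** Fix $(a,b)\in F$.

- Suppose $|\eta_{ab}|$ and $|\eta'_{ab}|$ are both at most $\theta/6$. For an edge of $E\setminus E'$ we have $A_{ab}\mu_{ab}=\mu_{ab}/Z_{ab}\ge1/2$. For any other pair, $A_{ab}=0$.
- Otherwise $\zeta_{ab}+\zeta'_{ab}\ge1/12$, and
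$$|A_{ab}\mu_{ab}|\le1+\frac{3|\eta_{ab}|}{2\theta}\le15(\zeta_{ab}+\zeta'_{ab}).$$

Put $G=\sum_F(\zeta_{ab}+\zeta'_{ab})$. Each edge appears as two ordered pairs, so
$$W_2\ge|E\setminus E'|-21G,\qquad\text{and}\qquad|W_2|\le15G\ \text{ if }E=E'.$$

By (5), $\mathbb EG\lesssim p\varepsilon^{-2}\varepsilon^3=\varepsilon p$. The gradients of $G$ are supported on $F$ and have entries at most $1/\theta$. Their operator norms are therefore $\lesssim\varepsilon^{-2}/\theta$. Using $\|UM\|_F\le\|U\|_F\|M\|_{\rm op}$ in (6), together with (7), we obtain
$$\|G\|_{L^t}\lesssim\varepsilon p+\varepsilon^{-2}\sqrt{tp}\lesssim\varepsilon tp.$$
So $G\lesssim\varepsilon tp$ with probability at least $1-e^{-t}$.

**The term $W_3$.** We first bound its mean. For an off-diagonal pair outside $F$, (3) gives $\hat\Omega_{ab}=0$, and so $\Gamma_{ab}=H_{ab}$.

Diagonalizing the bivariate normal law, the product of coordinates $a$ and $b$ in a row of $U$ can be written as
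$$\sqrt{\Gamma_{aa}\Gamma_{bb}}\,\frac{v_1^2-v_2^2}2+\Gamma_{ab}\frac{v_1^2+v_2^2}2,$$
with $v_1,v_2$ independent standard normals. Averaging over rows gives $-Z_{ab}=X+H_{ab}Y$, where $X$ has a symmetric law and $Y\sim\chi^2_{2m}/(2m)$.

Since $f$ is odd, $\mathbb Ef(X)=0$. Both $f(X)$ and $f(X+H_{ab}Y)$ vanish if $|X|\le\theta/6$ and $Y\le2$. By (F1) and Cauchy–Schwarz,
$$|\mathbb Ef(Z_{ab})|\lesssim\frac{|H_{ab}|}{\theta^2}\,\mathbb E\big[Y\,\mathbf 1\{|X|>\theta/6\text{ or }Y>2\}\big]\lesssim\frac{\varepsilon^6|H_{ab}|}{\theta^2}.$$
As $Z$ and $Z'$ are independent, (4) now gives $|\mathbb EW_3|\lesssim\varepsilon^6p$.

For the fluctuations, let $w$ equal $H/\theta$ on off-diagonal pairs outside $F$, and zero elsewhere. Then $\|w\|_F\le\sqrt p$ and $\|w\|_{\max}\le\varepsilon$.

The derivatives of $W_3$ in $\eta_{ab}$ and in $\eta'_{ab}$ are $\lesssim|w_{ab}|/\theta$. Both vanish unless $|Z_{ab}|\ge\theta/3$, which forces $\zeta_{ab}\ge1/6$. So both gradients have Frobenius norm $\lesssim\|w\circ\zeta\|_F/\theta$. Use $\|UM\|_F\le\|U\|_{\rm op}\|M\|_F$ in (6), followed by Hölder's inequality, (7) and (8):
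$$\|W_3-\mathbb EW_3\|_{L^t}\lesssim\sqrt t\,\sqrt p\,\big(\varepsilon^3\sqrt p+\varepsilon\sqrt{tp}\big)\lesssim\varepsilon tp.$$
So $|W_3|\lesssim\varepsilon tp$ with probability at least $1-e^{-t}$.

**Combining the terms.** Recall that $\varepsilon tp=c_0s$. The hidden constants above do not depend on $c_0$, so we may choose $c_0$ to make the total error less than $s/4$. With probability at least $1-5e^{-t}$,
$$W>|E\setminus E'|-s/4,\qquad\text{and}\qquad|W|<s/4\ \text{ if }E=E'.$$
The same holds for $W'$ with the samples exchanged. If $|E\triangle E'|\ge s$, one of the two set differences has at least $s/2$ edges, and the test rejects. ∎

### 6.2 Proof of Theorem 2

We have $\log(1/\varepsilon)\lesssim\log\big((p/s)\log(n/\Delta)\big)$, so $m$ meets the requirement of Proposition 1.

Call a cell *pure* if it lies within one block. Two cells that are compared lie in the same block or in adjacent blocks whenever both are pure. At most $48n/\Delta$ tests are run. Hence all tests between pure cells are correct, except with probability at most
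$$48\,\frac n\Delta\,\big(2p^{-3}+10e^{-t}\big)\le96p^{-2}+480e^{-10}\le\frac1{10}.$$
We work on the event that they are correct.

If cell $k$ contains a rewiring time, the cells $k\pm1$ and $k\pm2$ are pure. Both tests reject, so $k$ is flagged.

Suppose instead that none of the cells $k-2,\dots,k+2$ contains a rewiring time. These five cells contain at most one boundary, so at most one of them is not pure. One of the two tested pairs therefore consists of pure cells with equal graphs, and $k$ is not flagged.

Every flagged cell is thus within two cells of a rewiring, and distinct rewirings are at least twelve cells apart. So the groups correspond one-to-one with the rewirings. Each reported time has error less than $9m\le\Delta/4$. ∎

### 6.3 Proof of Lemma 4

We use Lindeberg's replacement method, with a mixture decomposition that supplies independent points. We may assume $K\ge3$, and we note that $V\ge1$.

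Change the law of the triples from $\mu_0$ to $\mu_1$, one triple at a time. It suffices to show that each change moves the law of the shuffled list by at most $CVK^{-5/4}$ in total variation. Fix one change. Among the other $K-1$ triples, at least $K/3$ have a common law $\mu_i$. Call these the helpers.

**Extracting independent points.** Let $\alpha=K^{-1/6}$. By Markov's inequality,
$$b:=\int(\alpha-f_i)_+\,d\gamma^3\le\alpha\,\gamma^3(f_i<\alpha)\le\alpha^{15}V=VK^{-5/2}.$$
Let $\nu$ be the probability measure with density $(f_i-\alpha)_+/(1-\alpha+b)$, and put
$$\mu^*=\alpha\gamma^3+(1-\alpha)\nu.$$
The density of $\mu^*-\mu_i$ is
$$(\alpha-f_i)_+-\frac{b}{1-\alpha+b}\,(f_i-\alpha)_+,$$
so $\mathrm{TV}(\mu^*,\mu_i)\le b$. Give every helper the law $\mu^*$, both before and after the change. This costs at most $2Kb\le2VK^{-3/2}$.

Condition on which helpers are drawn from the component $\gamma^3$. By the Chernoff bound there are at least $\alpha K/6$ of them, except with probability $e^{-\alpha K/24}\le CK^{-5/4}$. They provide $N\ge K^{5/6}/2$ independent points with law $\gamma$.

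**Hiding one triple.** Shuffle these $N$ points together with the triple being changed. The complete list is obtained by appending the other points and shuffling again. That operation is the same before and after the change, so it cannot increase total variation.

Let $h=f_1-f_0$. With respect to $\gamma^{N+3}$, the two laws of the shorter list have densities differing by
$$\binom{N+3}3^{-1}\sum_{|J|=3}h_J,$$
where $h_J$ is the average of $h$ over the six orderings of the coordinates in $J$.

The two-dimensional marginals of $\mu_0$ and $\mu_1$ agree, so $h$ integrates to zero in each one of its arguments. If $J\ne J'$, some coordinate belongs to $J$ and not to $J'$. Integrating over it shows that $h_J$ and $h_{J'}$ are orthogonal.

Also $\|h_J\|_{L^2}\le\|h\|_{L^2}\le2\sqrt V$. The difference of densities therefore has $L^2$ norm, and hence $L^1$ norm, at most
$$2\sqrt V\binom{N+3}3^{-1/2}\le C\sqrt V\,K^{-5/4}.$$
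Adding the three errors proves the bound for one change. ∎

### 6.4 Proof of Theorem 3

Use the priors of §4. For small $\theta_0$, assumptions A1–A3 and statements 1–3 follow from the table there.

The isolated nodes have the same law under both priors and can be ignored. The data of one node form a vector in $\mathcal X=\mathbb R^{2m}$, and we take $\gamma=N(0,I_{2m})$. Let $\mu_i$ be the law of one randomly signed triple under $\Pi_i$. The data are then a shuffled list as in Lemma 4.

Consider two positions $a,b$ in a triple. Under $\mu_1$, their correlations before and after the boundary are $\pm(S_{ab},S'_{ab})$, with a uniformly random common sign. Negating both correlations does not change this mixture. So $\mu_0$ and $\mu_1$ have the same two-dimensional marginals.

It remains to bound $V$. Let $\ell$ be the likelihood ratio of $N_3(0,\Sigma)$ to $N_3(0,I)$, where $\Sigma$ is any signed version of the four matrices in §4. Let $y_1,y_2,y_3$ be the eigenvalues of $\Sigma^{-1}$, so that $|y_j-1|\le C\rho$. For $k\in\{2,-14\}$ and small $\rho$, Gaussian integration gives
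$$\log\int\ell^k\,dN_3(0,I)=\frac12\sum_{j=1}^3\Big[k\log y_j-\log\big(1+k(y_j-1)\big)\Big]\le C\rho^2,$$
because the terms linear in $y_j-1$ cancel.

Each $f_i$ is an average, over the signs, of products of $2m$ such ratios. The map $z\mapsto z^k$ is convex on $(0,\infty)$, so Jensen's inequality allows $V=e^{Cm\rho^2}=e^{Cm\theta}$. Lemma 4 gives statement 4. ∎

### 6.5 Proof of Theorem 5

Let $L=\log(n/\Delta)$ and $x=(p/s)L$, so that $x\ge2$. If $\Delta\le c\Delta^*$, then either $\Delta\le2c\theta^{-1}\log p$ or $\Delta\le2c\theta^{-2}\log x$.

**The first case.** Draw the covariances of two blocks of length $\Delta$ from $\Pi_0$ or $\Pi_1$. Give all remaining observations covariance $I$.

Since $2\lfloor p/3\rfloor\ge s$, these models belong to $\mathcal P$. They have one rewiring under $\Pi_0$ and two under $\Pi_1$. By Theorem 3, for small $c$, any estimator gets this number wrong with average probability at least $\frac12-Cp^{-1/8}>\frac1{10}$.

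**The second case.** Take two disjoint sets of $N=\lfloor p/2\rfloor$ nodes. Let $\pi$ be a uniformly random matching with $s$ edges between them, and let $A_\pi$ be its adjacency matrix. The covariance $\Sigma_\pi=I+\theta A_\pi$ has graph $\pi$ and satisfies A1–A3.

Let $P$ be the resulting mixture law of $\Delta$ observations, and let $Q$ be their law under covariance $I$. For an independent copy $\pi'$, Gaussian integration gives
$$\int\Big(\frac{dP}{dQ}\Big)^2dQ=\mathbb E\det\big(I-\theta^2A_\pi A_{\pi'}\big)^{-\Delta/2}.$$

The union of $\pi$ and $\pi'$ consists of paths and alternating cycles, where a common edge counts as a cycle of length two. On a path, $A_\pi A_{\pi'}$ is nilpotent. On a cycle of length $2k$, it is a permutation matrix with two $k$-cycles. Paths therefore contribute a factor one, and a cycle of length $2k$ contributes $1+w_k$, where
$$w_k=(1-\theta^{2k})^{-\Delta}-1\le2\Delta\theta^{2k}e^{2\Delta\theta^2}.$$

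Write $(N)_j$ for the falling factorial, and recall that $(N)_j\ge(N/e)^j$. Any $j$ specified disjoint edges belong to $\pi$ with probability
$$\frac{(s)_j}{(N)_j^2}\le\Big(\frac{es}{N^2}\Big)^j.$$
There are at most $N^{2k}$ possible alternating cycles of length $2k$. Expand the product of the factors $1+w_k$ over families of disjoint cycles. Then drop the requirement of disjointness. This gives
$$\mathrm{KL}(P\|Q)\le\log\int\Big(\frac{dP}{dQ}\Big)^2dQ\le\sum_{k\ge1}\Big(\frac{es}N\Big)^{2k}w_k\lesssim\Big(\frac sp\Big)^2\Delta\theta^2e^{2\Delta\theta^2}.$$
For small $c$, the last expression is $\lesssim c\,(s/p)^2x\le cL$. We may therefore assume $\mathrm{KL}(P\|Q)\le L/4$.

Divide time into $M=\lfloor n/(3\Delta)\rfloor$ segments of length $3\Delta$. Independently in each segment, and with probability one half, give the middle third a fresh covariance $\Sigma_\pi$. All other observations have covariance $I$. These models belong to $\mathcal P$, and a successful estimate determines all $M$ choices.

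The segments are independent. By (F5), the probability of determining all the choices is at most
$$\Big(\frac{1+\mathrm{TV}(P,Q)}2\Big)^M\le\exp\Big(-\frac M4e^{-L/4}\Big).$$
Since $e^L\le6M$ and $M\ge1$, the right side is at most $\exp(-6^{-1/4}/4)<9/10$. ∎

## Appendix: known results

**(F1) Bernstein's inequality.** Let $\xi$ be the centered average of $m$ independent copies of a product of two jointly normal, centered variables with bounded variances. Then
$$\mathbb P(|\xi|>u)\le2e^{-cm\min(u,u^2)},\qquad\mathbb E\xi^4\le C/m^2.$$
The same bounds hold for the sum or difference of two such averages.

**(F2) The Maurey–Pisier inequality** (Pisier, 1986). For a standard Gaussian vector $v$, a locally Lipschitz function $\Psi$ and $q\ge2$,
$$\|\Psi(v)-\mathbb E\Psi(v)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla\Psi(v)\|_2\big\|_{L^q}.$$
If $v$ has covariance $\Gamma$, the right side is multiplied by $\|\Gamma\|_{\rm op}^{1/2}$.

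**(F3) Norms of Gaussian matrices** (Davidson and Szarek, 2001). Let $U$ have $m$ independent $N_p(0,\Gamma)$ rows, with $\|\Gamma\|_{\rm op}$ bounded. The $L^q$ norms of $\|U\|_{\rm op}$ and $\|U\|_F$ are at most $C(\sqrt m+\sqrt p+\sqrt q)$ and $C(\sqrt{mp}+\sqrt q)$, respectively.

**(F4) The Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For such a $U$, a fixed symmetric $A$ and $t\ge1$, with probability at least $1-2e^{-t}$,
$$\big|\langle A,U^\top U/m-\Gamma\rangle\big|\le C\|A\|_F\big(\sqrt{t/m}+t/m\big).$$

**(F5) The Bretagnolle–Huber inequality** (Tsybakov, 2009). For any two probability measures, $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

Finally, we justify the first row of the table in §1. Let $D=\Sigma-\Sigma'$, and let $\hat D_1,\hat D_2$ be independent differences of sample covariances, each based on $m$ observations per side. The statistic $\langle\hat D_1,\hat D_2\rangle$ has mean $\|D\|_F^2$ and variance $\lesssim\|D\|_F^2/m+p^2/m^2$. At a rewiring,
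$$\|D\|_F^2\ge\phi^{-4}\|\Omega-\Omega'\|_F^2\ge2\phi^{-4}s\theta^2.$$
For $s\asymp p$, Chebyshev's inequality shows that $m\ge C\theta^{-2}$ suffices to distinguish a rewiring from no change. The second case of §6.5 uses no reweightings, so this order is also necessary.
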